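# Limits to over-approximating reachable tubes by unions of zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serry and Reissig over-approximate reachable tubes of linear time-varying systems with zonotopic uncertainties, to within $\varepsilon$, by $O(1/\varepsilon)$ zonotopes having $O(\varepsilon^{-2})$ generators in total. We construct a system of dimension 13, with coefficients rational in time, whose tube is convex and yet requires $\Omega(1/\varepsilon)$ zonotopes, however they are placed and however many generators they have. Time variation is essential: for convex tubes of time-invariant systems with zonotopic uncertainties, $O(\varepsilon^{-1/2})$ zonotopes suffice. We also determine the optimal exponent of $1/\varepsilon$ in the total number of centers and generators, in the worst case over all systems and dimensions. It is $3/2$ for $C^2$ coefficients and $5/3$ for $C^1$ coefficients, and both lower bounds hold for convex tubes.

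## I. Introduction

A common way to certify the safety of a system

$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad x(t_0)\in X_0,\quad u(t)\in U, \tag{1}$$

is to enclose its reachable tube in a finite union of zonotopes and to test each of them against the specification. The number of zonotopes is then the number of tests, and their generators determine the memory needed. We ask how small these quantities can be at a given accuracy, when $X_0$ and $U$ are fixed zonotopes.

The approach goes back to Girard [2] and was developed for time-invariant systems in, e.g., [3], [4]. Serry and Reissig [1] extended it to coefficients of class $C^1$. Their method returns $N$ zonotopes with a total of order $N^2$ generators, and its Hausdorff error is $O(1/N)$. Quadratic memory also appears in the under-approximation method of [5]. All these are guarantees for particular algorithms.

One step of [1] deserves attention. On each time interval, the convex hull of two consecutive reachable sets is replaced by a zonotope, at the price of a first order error. The concluding section of [1] singles out these repeated hulls as what distinguishes the method from its time-invariant predecessors. Constrained zonotopes represent such hulls exactly [6]. One might hope that a few well-chosen ordinary zonotopes would do almost as well, at least if the tube is convex, so that taking hulls introduces no spurious points.

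Sharp bounds are available for a different problem. Approximating a zonoid in $\mathbb R^n$ by a single zonotope takes $\Theta(\varepsilon^{-2(n-1)/(n+2)})$ generators in the worst case [7]–[9]. These results do not limit unions of zonotopes with arbitrarily many generators. We know of no earlier lower bound for such unions when the set to be approximated is a convex tube.

In Section IV we show that the hope just described fails, and we derive lower bounds on memory. Section V supplies matching upper bounds, with constants that depend on the system. The worst-case orders are as follows, where parentheses give the dimension of the example.

| Coefficients | Error measured against | Zonotopes | Centers and generators |
|---|---|---|---|
| constant | convex hull of the tube | $\varepsilon^{-1/2}$ ($n=5$) | $\varepsilon^{-1}$ ($n=7$) |
| $A\in C^1$, $B\in C^2$ | tube, or its convex hull | $\varepsilon^{-1}$ ($n=13$) | $\varepsilon^{-3/2}$ ($n=15$) |
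| $A,B\in C^1$ | tube, or its convex hull | $\varepsilon^{-1}$ ($n=13$) | exponent $5/3$ (approached as $n\to\infty$) |

The examples for the last two rows have convex tubes. Thus the number of zonotopes in [1] has optimal order even for convex tubes, while the memory exponent can be lowered from $2$ to $5/3$, and no further in general.

## II. Preliminaries

### A. Notation

The closed unit ball $\mathbb B$ and the Hausdorff distance $d_H$ refer to the maximum norm, and $|\cdot|_2$ is the Euclidean norm. We write $[a]_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

We write zonotopes in the form

$$Z=z_0+\sum_{j=1}^k[0,1]\,g_j. \tag{2}$$

Any generator $g_j$ may be replaced by $-g_j$ if $z_0$ is adjusted. The *size* of (2) is $k+1$, the number of vectors also needed in the usual center-generator form. The size of a family of zonotopes is the sum of the sizes of its members. The *increment* of an affine function $f$ along $g_j$ is $f(z_0+g_j)-f(z_0)$.

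### B. Reachable Sets and Tubes

If $\phi$ is the transition matrix of (1), the reachable sets and the reachable tube are

$$\mathcal R(t)=\phi(t,t_0)X_0+\int_{t_0}^t\phi(t,s)B(s)U\,ds,\qquad T=\bigcup_{t\in[t_0,t_f]}\mathcal R(t). \tag{3}$$

The union over a subinterval $I$ is denoted $\mathcal R(I)$. The set-valued integral is compact and convex, and its support function is the integral of the support functions. Since velocities are bounded, $\mathcal R$ is Lipschitz with respect to $d_H$.

## III. Problem Statement

We work in the setting of [1, Sect. IV-B].

**(H1)** $X_0\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ are zonotopes.

**(H2)** $A$ and $B$ are of class $C^1$ on the compact interval $[t_0,t_f]$.

Constant forcing terms are allowed, as a component of the input may be confined to $\{1\}$.

Given sets $E\subseteq F$, an *$\varepsilon$-cover of $(E,F)$* is a finite family of zonotopes whose union $W$ satisfies

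$$E\subseteq W\subseteq F+\varepsilon\mathbb B.$$

Let $N_\varepsilon(E,F)$ be the least number of members of such a cover, and $S_\varepsilon(E,F)$ the least size. Neither quantity increases if $E$ shrinks or if $F$ or $\varepsilon$ grows. We abbreviate $N_\varepsilon(T)=N_\varepsilon(T,T)$ and $S_\varepsilon(T)=S_\varepsilon(T,T)$.

Covers of $(T,T)$ are the over-approximations with Hausdorff error at most $\varepsilon$. Covers of $(T,\operatorname{conv}T)$ suffice to verify that $T$ lies in a convex safe set with margin $\varepsilon$. For convex tubes the two notions agree. The members of a cover need not correspond to time intervals.

**Problem III.1.** Under (H1) and (H2), find the worst-case growth of $N_\varepsilon$ and $S_\varepsilon$ as $\varepsilon\to0$, for the pairs $(T,T)$ and $(T,\operatorname{conv}T)$.

## IV. Lower Bounds

### A. A Convex Tube That Forces First Order

For $\sigma\in\{-1,0,1\}$, let $r_\sigma(t)=2+\sigma t$, and consider on $[0,1]$ the planar system

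$$r_\sigma(t)\,\dot x=\sigma x+G(t)u,\qquad G(t)=\begin{pmatrix}1&0\\ t&1-t\end{pmatrix},\qquad x(0)=0,\quad u\in[0,1]^2. \tag{4}$$

Combine a clock, $\dot\tau=1$ with $\tau(0)=0$, and six copies $x^1,\dots,x^6$ of (4) with independent inputs and parameters

$$\sigma_1=\sigma_2=\sigma_3=1,\qquad \sigma_4=\sigma_5=\sigma_6=-1.$$

The resulting system satisfies (H1) and (H2). Denote its tube by $T_{13}\subseteq\mathbb R^{13}$. Appending a seventh copy with $\sigma=0$ gives a tube $T_{15}\subseteq\mathbb R^{15}$.

**Theorem IV.1 (Number of Zonotopes).** *The tube $T_{13}$ is convex, and $N_\varepsilon(T_{13})\ge c/\varepsilon$.*

The reason is that three of the planar factors expand while the other three contract. A generator that advances the clock therefore tends to move toward one supporting hyperplane of the tube and away from another. A zonotope that reaches the intersection of these hyperplanes can contain very little of such generators. We make this precise with four lemmas.

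**Lemma IV.2.** *Let $\mu$ be a Borel probability measure on $E$ such that $\mu(Z\cap E)\le\kappa$ for every zonotope $Z\subseteq F+\varepsilon\mathbb B$. Then $N_\varepsilon(E,F)\ge1/\kappa$, and for every pair $E'\subseteq F'$,*

$$S_\varepsilon(E\times E',F\times F')\ge S_\varepsilon(E',F')/\kappa.$$

*Proof.* The first bound follows from subadditivity. For the second, take an $\varepsilon$-cover of the product, with members of sizes $s_i$ whose projections to the two factors are $Z_i$ and $Z_i'$. For each $z\in E$, the family $\{Z_i':z\in Z_i\}$ is an $\varepsilon$-cover of $(E',F')$. Hence $\sum_is_i\mathbf 1_{Z_i}(z)\ge S_\varepsilon(E',F')$. Integrate with respect to $\mu$ and use $Z_i\subseteq F+\varepsilon\mathbb B$. ∎

**Lemma IV.3.** *Let $Z$ be given by (2). Let $f$ and $\tilde f$ be affine functions that are at least $-\delta$ on $Z$, with increments $P_j$ and $Q_j$ along $g_j$. Suppose both functions vanish at $z_0+\sum_j\xi_jg_j$ and at $z_0+\sum_j\xi_j'g_j$, where $\xi,\xi'\in[0,1]^k$ may coincide. Then*

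$$\sum_j[\min\{P_j,-Q_j\}]_+\le2\delta, \tag{5}$$

$$\sum_j|\xi_j-\xi'_j|\,(|P_j|+|Q_j|)\le4\delta. \tag{6}$$

*Proof.* Set $a_j=0$ if $P_j\ge0$ and $a_j=1$ otherwise, and define $b_j$ from $Q_j$ in the same way. The coefficient vectors $a$ and $b$ minimize $f$ and $\tilde f$ over $Z$, respectively. Hence

$$\sum_j|P_j||\xi_j-a_j|\le\delta,\qquad \sum_j|Q_j||\xi_j-b_j|\le\delta,$$

and likewise for $\xi'$. The triangle inequality gives (6). If $P_j>0>Q_j$, the two $j$th terms above add up to $P_j\xi_j-Q_j(1-\xi_j)\ge\min\{P_j,-Q_j\}$. This gives (5). ∎

A point $p$ of a set $K\subseteq\mathbb R^2$ is called *$\Delta$-surrounded* if, for each $(s_1,s_2)\in\{-1,1\}^2$, there is a *witness* $p'\in K$ with $s_1(p_1'-p_1)\ge\Delta$ and $s_2(p_2'-p_2)\ge\Delta$.

**Lemma IV.4.** *If $K\subseteq[0,1/2]^2$ is compact and $\Delta>0$, the points of $K$ that are not $\Delta$-surrounded form a set of area at most $4\Delta$.*

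*Proof.* Fix $(s_1,s_2)$. The set of points lacking a witness for these signs is relatively open in $K$, hence measurable. If two of its points lie on a line $p_2-s_1s_2p_1=a$, their first coordinates differ by less than $\Delta$, since otherwise one would be a witness for the other. The relevant values of $a$ fill an interval of length $1$. By Fubini's theorem the set has area at most $\Delta$. Sum over the four sign pairs. ∎

For $\alpha\in[0,1]$, define

$$\gamma_\sigma(\alpha)=\int_0^\alpha\frac{(1,s)}{r_\sigma(s)^2}\,ds,\qquad \psi_\sigma(\alpha)=\int_0^\alpha\frac{\alpha-s}{r_\sigma(s)^2}\,ds.$$

On $[0,1/2]$ we have $0\le\psi_\sigma\le1/2$ and $\psi_\sigma''=r_\sigma^{-2}\ge1/8$.

**Lemma IV.5.** *The tubes $T_{13}$ and $T_{15}$ are convex. Every point $x$ reachable by (4) at time $t$ satisfies*

$$x_2-\alpha x_1+r_\sigma(t)\psi_\sigma(\alpha)\ge0\qquad\text{for all }\alpha\in[0,1]. \tag{7}$$

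*If $\alpha\le t$, the point $r_\sigma(t)\gamma_\sigma(\alpha)$ is reachable at time $t$ and gives equality in (7).*

*Proof.* Write $r=r_\sigma$. The solution of (4) is

$$x(t)=r(t)\int_0^tr(s)^{-2}G(s)u(s)\,ds.$$

Consequently,

$$x_2-\alpha x_1=r(t)\int_0^t\frac{(s-\alpha)u_1(s)+(1-s)u_2(s)}{r(s)^2}\,ds\ge-r(t)\psi_\sigma(\alpha).$$

For $\alpha\le t$, the input $u=(\mathbf 1_{[0,\alpha]},0)$ yields equality and the stated point.

To prove convexity, note that the sets

$$G(s)[0,1]^2=\{y:\ 0\le y_1\le1,\ \ sy_1\le y_2\le1-s(1-y_1)\}$$

decrease as $s$ grows. Their support function $v(s)$ in any fixed direction is thus non-increasing, and it is Lipschitz in $s$. In that direction, the reachable set of (4) has support function $H(t)=r(t)\int_0^tv/r^2$. Then $H'=\sigma\int_0^tv/r^2+v/r$ is Lipschitz, and

$$H''=v'/r\le0\quad\text{almost everywhere}. \tag{8}$$

Each of the two tubes is therefore defined by $0\le\tau\le1$ and by inequalities $l\cdot x^i\le H(\tau)$ with concave right-hand sides. ∎

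*Proof of Theorem IV.1.* Convexity was shown in Lemma IV.5. Let $D=[0,1/2]^6\times[1/2,1]$, and define $e\colon D\to T_{13}$ by

$$e(\omega,\tau)=\Big(\tau,\ \big(r_{\sigma_i}(\tau)\gamma_{\sigma_i}(\omega_i)\big)_{i=1}^6\Big).$$

Let $Z\subseteq T_{13}+\varepsilon\mathbb B$ be a zonotope of the form (2), and put $\Omega=e^{-1}(Z)$, a compact set. We shall prove that

$$\operatorname{vol}\Omega\le C\varepsilon, \tag{9}$$

with $C$ independent of $Z$. The theorem then follows from Lemma IV.2, applied to $E_{13}=e(D)$ and the image of normalized Lebesgue measure on $D$.

Orient the generators $g_j$ so that their clock components $\tau_j$ are non-negative. Since $e$ is affine in $\tau$, the set $\{\tau:(\omega,\tau)\in\Omega\}$ is an interval, possibly empty. Let $\ell(\omega)$ be its length. For $i\in\{1,2,3\}$, let $K_i$ be the projection of $\Omega$ to the coordinates $(\omega_i,\omega_{i+3})$. We claim that

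$$\ell(\omega)\le384\,\varepsilon/\Delta^2\quad\text{if }(\omega_i,\omega_{i+3})\text{ is }\Delta\text{-surrounded in }K_i\text{ for some }i. \tag{10}$$

For $\alpha\in[0,1/2]$ and $1\le i\le 6$, consider the affine function

$$f_{i,\alpha}=x^i_2-\alpha x^i_1+(2+\sigma_i\tau)\psi_{\sigma_i}(\alpha).$$

By Lemma IV.5, it is non-negative on $T_{13}$ and vanishes at $e(\omega,\tau)$ whenever $\omega_i=\alpha$. The coefficients of its linear part have absolute sum at most $2$, so $f_{i,\alpha}\ge-2\varepsilon$ on $Z$.

Fix $i\le3$, and let $P_j(\alpha)$ and $Q_j(\beta)$ be the increments of $f_{i,\alpha}$ and $f_{i+3,\beta}$ along $g_j$. Up to affine functions of their arguments, $P_j$ equals $\tau_j\psi_1$ and $Q_j$ equals $-\tau_j\psi_{-1}$. Thus

$$P_j''\ge\tau_j/8\quad\text{and}\quad -Q_j''\ge\tau_j/8\qquad\text{on }[0,1/2]. \tag{11}$$

Suppose that $\ell(\omega)>0$ and that $(\alpha,\beta)=(\omega_i,\omega_{i+3})$ is $\Delta$-surrounded, with witnesses $(\alpha_\nu,\beta_\nu)$ for $\nu=1,\dots,4$. The end points of the interval over $\omega$ map to common zeros of $f_{i,\alpha}$ and $f_{i+3,\beta}$ in $Z$. Let $\xi$ and $\xi'$ be coefficient vectors of these two points, and put

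$$\lambda_j=|\xi_j-\xi_j'|\le1,\qquad \rho_j=|P_j(\alpha)|+|Q_j(\beta)|.$$

Comparing clock components and using (6), we obtain

$$\ell(\omega)\le\sum_j\lambda_j\tau_j,\qquad \sum_j\lambda_j\rho_j\le8\varepsilon.$$

Each witness is the projection of a point of $\Omega$, so $f_{i,\alpha_\nu}$ and $f_{i+3,\beta_\nu}$ also have a common zero in $Z$. By (5), the numbers

$$m_{j\nu}=[\min\{P_j(\alpha_\nu),-Q_j(\beta_\nu)\}]_+$$

satisfy $\sum_jm_{j\nu}\le4\varepsilon$ for each $\nu$.

For every $j$, one of the four witnesses satisfies both $P_j'(\alpha)(\alpha_\nu-\alpha)\ge0$ and $Q_j'(\beta)(\beta_\nu-\beta)\le0$. For that witness, Taylor's formula and (11) show that $P_j(\alpha_\nu)$ and $-Q_j(\beta_\nu)$ are both at least $\tau_j\Delta^2/16-\rho_j$. It follows that

$$\tau_j\Delta^2/16\le\rho_j+\sum_{\nu=1}^4m_{j\nu}.$$

Multiplying by $\lambda_j$ and summing gives $\ell(\omega)\Delta^2/16\le24\varepsilon$, which is (10).

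Finally, let $y>0$ and $\Delta=(384\varepsilon/y)^{1/2}$. If $\ell(\omega)>y$, then by (10) each of the three pairs $(\omega_i,\omega_{i+3})$ lies in $K_i$ without being $\Delta$-surrounded. The pairs involve disjoint coordinates. By Lemma IV.4, such $\omega$ form a set of volume at most $(4\Delta)^3=(a/y)^{3/2}$, where $a=6144\varepsilon$. Therefore

$$\operatorname{vol}\Omega=\int_0^\infty\operatorname{vol}\{\ell>y\}\,dy\le\int_0^\infty\min\{1,(a/y)^{3/2}\}\,dy=3a.$$

This proves (9). ∎

The theorem isolates the cost of the enclosure step in [1]. The derivative in (8) is bounded uniformly over unit directions. So on a uniform grid with $N$ steps, the hulls $\operatorname{conv}(\mathcal R(t_{i-1})\cup\mathcal R(t_i))$ together approximate $T_{13}$ with error $O(N^{-2})$. Yet any rule that encloses each of these hulls in a bounded number of zonotopes must, for large $N$, incur an error of at least $c/N$ on one of them.

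The bound also applies to under-approximations, since adding $\varepsilon\mathbb B$ to an approximation with Hausdorff error $\varepsilon$ yields a $2\varepsilon$-cover. By approximating each member, it extends to unions of zonoids, which include ellipsoids and their Minkowski sums.

### B. Time-Invariant Systems

Consider on $[0,1]$ the time-invariant system

$$\dot\tau=0,\quad \dot x_1=\tau,\quad \dot x_2=x_1,\quad \dot y_1=1-\tau,\quad \dot y_2=y_1, \tag{12}$$

with $\tau(0)\in[0,1]$ and $x(0)=y(0)=0$. Its tube $T_5$, which is not convex, consists of the points

$$e(t,\tau)=\big(\tau,\ \tau\,(t,t^2/2),\ (1-\tau)(t,t^2/2)\big),\qquad t,\tau\in[0,1].$$

**Theorem IV.6 (Time-Invariant Lower Bound).** *We have $N_\varepsilon(T_5,\operatorname{conv}T_5)\ge c\,\varepsilon^{-1/2}$.*

*Proof.* Let $D=[1/2,1]\times[0,1]$ and $E_5=e(D)$. Let $Z\subseteq\operatorname{conv}T_5+\varepsilon\mathbb B$ be a zonotope. By Lemma IV.2, it suffices to show that $\Omega=D\cap e^{-1}(Z)$ satisfies

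$$\operatorname{area}\Omega\le492\sqrt\varepsilon. \tag{13}$$

Orient the generators so that their $\tau$-components $\tau_j$ are non-negative. Then $\sum_j\tau_j\le1+2\varepsilon\le3$. For $\alpha\in[0,1]$, the affine functions

$$x_2-\alpha x_1+\tau\alpha^2/2,\qquad y_2-\alpha y_1+(1-\tau)\alpha^2/2$$

take the values $\tau(t-\alpha)^2/2$ and $(1-\tau)(t-\alpha)^2/2$ at $e(t,\tau)$. They are thus at least $-3\varepsilon$ on $Z$, and they vanish at $e(\alpha,\tau)$. Their increments $P_j(\alpha)$ and $Q_j(\alpha)$ are polynomials with $P_j''=\tau_j=-Q_j''$.

Let $K$ be the projection of $\Omega$ to the $t$-axis, $\Delta$ its diameter, and $\ell(t)$ the length of the fiber over $t$. If $K$ is empty or $\Delta\le\sqrt\varepsilon$, then (13) is clear. Otherwise put $\theta=\Delta\sqrt\varepsilon$ and $\rho_j=|P_j|+|Q_j|$, and fix $t\in K$. Applying (6) to the end points of the fiber gives numbers $\lambda_j\in[0,1]$ with

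$$\ell(t)\le\sum_j\lambda_j\tau_j,\qquad \sum_j\lambda_j\rho_j(t)\le12\varepsilon.$$

We split the first sum into three parts, omitting indices with $\tau_j=0$.

(a) The indices with $\rho_j(t)>\theta\tau_j$ contribute at most $12\varepsilon/\theta$.

(b) Consider the indices with $\max\{|P_j'(t)|,|Q_j'(t)|\}\le\tau_j\Delta/8$. Choose $t^*\in K$ at a distance $d\ge\Delta/2$ from $t$. For these indices, both $P_j(t^*)$ and $-Q_j(t^*)$ are at least

$$\tau_jd^2/2-\tau_j\Delta d/8-\rho_j(t)\ge\tau_j\Delta^2/16-\rho_j(t).$$

By (5) at $t^*$, they contribute at most $16(12\varepsilon+6\varepsilon)/\Delta^2=288\varepsilon/\Delta^2$.

(c) For every remaining index, $t$ belongs to

$$L_j=\{s:\ \rho_j(s)\le\theta\tau_j,\ \ \max\{|P_j'(s)|,|Q_j'(s)|\}>\tau_j\Delta/8\}.$$

The condition $|P_j'|>\tau_j\Delta/8$ defines two half-lines. On each of them, $|P_j|\le\theta\tau_j$ holds on an interval of length at most $16\theta/\Delta$. The same is true for $Q_j$, so $L_j$ has measure at most $64\theta/\Delta$.

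Altogether,

$$\ell(t)\le12\varepsilon/\theta+288\varepsilon/\Delta^2+\sum_j\tau_j\mathbf 1_{L_j}(t).$$

Integrating over $K$ bounds the area by $12\varepsilon\Delta/\theta+288\varepsilon/\Delta+192\theta/\Delta\le492\sqrt\varepsilon$. ∎

### C. Memory

Let $T_7$ be the tube of the time-invariant system obtained by appending to (12) the equations

$$\dot w_1=u,\quad \dot w_2=2w_1,\qquad w(0)=0,\quad u\in[0,1]. \tag{14}$$

**Theorem IV.7 (Size).**

1. *$S_\varepsilon(T_7,\operatorname{conv}T_7)\ge c\,\varepsilon^{-1}$.*
2. *The convex tube $T_{15}$ satisfies $S_\varepsilon(T_{15})\ge c\,\varepsilon^{-3/2}$.*
3. *For each $a<5/3$ there is a system satisfying (H1) and (H2), of dimension depending on $a$, whose tube $T$ is convex and satisfies $S_\varepsilon(T)\ge c\,\varepsilon^{-a}$ for all sufficiently small $\varepsilon$.*

In view of Lemma IV.2, we need factors that are expensive for every union of zonotopes. The next two lemmas provide them. Define

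$$\Gamma=\{(s,s^2):0\le s\le1/4\},\qquad \Pi=\{w\in\mathbb R^2:0\le w_1\le1,\ w_2\ge w_1^2\}.$$

**Lemma IV.8.** *We have $S_\varepsilon(\Gamma,\Pi)\ge\varepsilon^{-1/2}/16$.*

*Proof.* On $\Pi+\varepsilon\mathbb B$ we have $w_1^2-w_2\le4\varepsilon$. Let $Z\subseteq\Pi+\varepsilon\mathbb B$ be a zonotope of size $k$. Its lower boundary is the graph of a piecewise affine function $L$ with at most $k$ pieces. If $(s,s^2)\in Z$, then $0\le s^2-L(s)\le4\varepsilon$. A monic quadratic polynomial takes values in $[0,4\varepsilon]$ on a set of measure at most $4\sqrt\varepsilon$. So $Z$ covers a set of parameters $s$ of measure at most $4k\sqrt\varepsilon$, out of a total of $1/4$. ∎

The second lemma uses a counting argument. Deriving such bounds from nearly orthogonal ridge functions is an idea from the theory of neural network approximation; see [10] and its references.

**Lemma IV.9.** *For each $\kappa<2/3$ there are $d\in\mathbb N$ and a $C^1$ map $b\colon\mathbb R\to\mathbb R^d$, supported in $[-1,0]$, such that $Y=\int_{-1}^0b(s)[-1,1]\,ds$ satisfies $S_\varepsilon(Y)\ge\varepsilon^{-\kappa}$ for all sufficiently small $\varepsilon$.*

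*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)/(3/2+7\eta)>\kappa$, and an integer $d\ge1+2/\eta$. Let $k$ range over the powers of two, and put $I_k=\{k,\dots,2k-1\}$. A greedy packing of the sphere gives Euclidean unit vectors $z_j\in\mathbb R^d$ with $|z_i\pm z_j|_2\ge ck^{-1/(d-1)}$ for distinct $i,j\in I_k$. For such $i$ and $j$, we have $|z_i\cdot z_j|\le1-ck^{-\eta}$.

We first show that, for large $k$ and all $a\in\mathbb R^{I_k}$,

$$\max_{|l|_2=1}\Big|\sum_{j\in I_k}a_j\,|l\cdot z_j|\Big|\ge ck^{-3\eta}|a|_2. \tag{15}$$

If $X$ is a standard Gaussian vector and $\varrho=z_i\cdot z_j$, the classical formula for the absolute product moment reads

$$\mathbb E\,|X\cdot z_i|\,|X\cdot z_j|=\tfrac2\pi\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)=\tfrac2\pi\Big(1+\sum_{m\ge1}\beta_m\varrho^{2m}\Big),$$

where

$$\beta_m=\binom{2m-2}{m-1}\frac{4^{1-m}}{2m(2m-1)}\ge(2m)^{-3}.$$

Each matrix $((z_i\cdot z_j)^{2m})_{i,j\in I_k}$ is a Gram matrix of tensor powers, hence positive semidefinite. For $m=\lceil k^{2\eta}\rceil$ and large $k$, its off-diagonal entries are at most $\exp(-ck^\eta)\le1/(2k)$, so its eigenvalues are at least $1/2$. Keeping only this term of the series gives

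$$\mathbb E\Big(\sum_ja_j|X\cdot z_j|\Big)^2\ge ck^{-6\eta}|a|_2^2.$$

Homogeneity and $\mathbb E|X|_2^2=d$ now imply (15).

For $\xi\in\{0,1\}^{\mathbb N}$, define

$$Y(\xi)=\sum_{j\ge1}\xi_j\,j^{-2-3\eta}[-z_j,z_j]\subseteq2\mathbb B,$$

and put $\varepsilon_k=k^{-3/2-7\eta}$. Suppose that $\xi$ and $\xi'$ agree outside $I_k$ and differ in at least $k/4$ places. Applying (15) to the difference of the support functions shows, for large $k$, that

$$d_H(Y(\xi),Y(\xi'))\ge ck^{-3/2-6\eta}>4\varepsilon_k. \tag{16}$$

Now suppose $S_{\varepsilon_k}(Y(\xi))\le k^{1-\eta}$. All vectors in a cover of that size have norm at most $6$. Rounding their entries to multiples of $\varepsilon_k/k$ moves the union by at most $\varepsilon_k$. Hence $Y(\xi)$ is within $2\varepsilon_k$ of a member of a collection $\mathcal W_k$ of sets that does not depend on $\xi$ and has $\exp(O(k^{1-\eta}\log k))$ members.

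Let the $\xi_j$ be independent fair bits, and condition on those outside $I_k$. By (16), the choices for which $Y(\xi)$ is within $2\varepsilon_k$ of a given member of $\mathcal W_k$ lie in a Hamming ball of radius $k/4$. By Hoeffding's inequality, that ball has probability at most $e^{-k/8}$. Since $\sum_k|\mathcal W_k|e^{-k/8}<\infty$, the Borel–Cantelli lemma provides a single $\xi$ such that $S_{\varepsilon_k}(Y(\xi))>k^{1-\eta}$ for all large $k$. For $\varepsilon_{2k}<\varepsilon\le\varepsilon_k$ and large $k$, monotonicity and the choice of $\eta$ give $S_\varepsilon(Y(\xi))\ge\varepsilon^{-\kappa}$.

It remains to realize $Y(\xi)$ as an integral. Take disjoint open intervals $J_j\subseteq[-1,0]$ of lengths $cj^{-1-\eta}$. Rescaling one smooth bump function gives $b_j\ge0$ with support in $J_j$, integral $j^{-2-3\eta}$, and $C^1$ norm $O(j^{-\eta})$. As the supports are disjoint, $b=\sum_j\xi_jb_jz_j$ converges in $C^1$, and $\int_{-1}^0 b(s)[-1,1]\,ds=Y(\xi)$. ∎

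*Proof of Theorem IV.7.* The solution of (14) is $w(t)=\int_0^t(1,2s)\,u(t-s)\,ds$. Hence $w_2-2\alpha w_1\ge-\alpha^2$ for all $\alpha\in[0,1]$, and taking $\alpha=w_1$ shows that the reachable sets lie in $\Pi$. They contain $\Gamma$ once $t\ge1/2$. Therefore

$$E_5\times\Gamma\subseteq T_7,\qquad \operatorname{conv}T_7\subseteq(\operatorname{conv}T_5)\times\Pi.$$

Part 1 follows from (13) and Lemmas IV.2 and IV.8.

For $\sigma=0$, inequality (7) reads $x_2-\alpha x_1+\alpha^2/4\ge0$, and $0\le x_1\le1/2$. Taking $\alpha=2x_1$ shows that the reachable sets lie in $\Pi$. For $t\ge1/2$ they contain the points $2\gamma_0(\alpha)=(\alpha/2,\alpha^2/4)$ with $\alpha\le1/2$, which form $\Gamma$. Thus

$$E_{13}\times\Gamma\subseteq T_{15}\subseteq T_{13}\times\Pi,$$

and part 2 follows in the same way from (9).

For part 3, take $b$ and $Y$ from Lemma IV.9 with $\kappa=a-1$. Let $A$ and $B$ be the coefficients of the system defining $T_{13}$, and let $\vartheta(t)=[t]_+^3$. On $[-1,1]$, consider

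$$\dot z=\dot\vartheta(t)\big(A(\vartheta(t))z+B(\vartheta(t))u\big),\qquad \dot y=b(t)v,$$

with zero initial state, $u$ as before, and $v\in[-1,1]$. Its coefficients are of class $C^1$. Up to time $0$, the component $z$ rests at $0\in T_{13}$ while the reachable set of $y$ grows to $Y$. Afterwards, $y$ rests while $z$ sweeps out $T_{13}$. The tube is the convex set $T_{13}\times Y$. By (9) and Lemma IV.2,

$$S_\varepsilon(T_{13}\times Y)\ge c\,\varepsilon^{-1}S_\varepsilon(Y)\ge c\,\varepsilon^{-a}$$

for small $\varepsilon$. ∎

## V. Upper Bounds

We now show that the exponents of Section IV are optimal. The results assert the existence of small covers, and we use exact transition matrices to describe them.

**Theorem V.1 (Matching Covers).** *Assume (H1) and (H2). The following bounds hold with constants depending on the system.*

1. *The pair $(T,T)$ has $\varepsilon$-covers with $O(1/\varepsilon)$ members and size $O(\varepsilon^{-5/3}\log^{1/3}(1/\varepsilon))$.*
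2. *If $B$ is of class $C^2$, the size in part 1 can be taken to be $O(\varepsilon^{-3/2})$.*
3. *If $A$ and $B$ are constant, then $(T,\operatorname{conv}T)$ has $\varepsilon$-covers with $O(\varepsilon^{-1/2})$ members and size $O(1/\varepsilon)$. In particular, $N_\varepsilon(T)=O(\varepsilon^{-1/2})$ if $T$ is also convex.*

The proof relies on Lemmas A.1 and A.2 in the Appendix. Parts 1 and 2 combine time stepping with known quadrature techniques. Part 3 combines the superposition identity exploited in [3] with an exact decomposition of one convex hull.

*Proof.* Write $U=u_0+\sum_{i=1}^q[-1,1]u_i$. By (3), $\mathcal R(t)$ is the sum of a translate of $\phi(t,t_0)X_0$ and the $q$ sets

$$\int_{t_0}^t\phi(t,s)B(s)u_i\,[-1,1]\,ds.$$

Since $\phi$ is of class $C^2$, the curves $s\mapsto\phi(t,s)B(s)u_i$ are bounded in $C^1$ uniformly in $t$. They are bounded in $C^2$ if $B$ is of class $C^2$. Lemma A.1 gives zonotopes $Z_t$ with $d_H(Z_t,\mathcal R(t))\le\varepsilon/4$, of size $O(\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon))$ in the first case and $O(\varepsilon^{-1/2})$ in the second.

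Choose $O(1/\varepsilon)$ times $t_i$ such that every $\mathcal R(t)$ is within $\varepsilon/4$ of some $\mathcal R(t_i)$. The zonotopes $Z_{t_i}+(\varepsilon/2)\mathbb B$ form an $\varepsilon$-cover of $(T,T)$. This proves parts 1 and 2.

For part 3, assume $t_0=0$, and put $h=t_f/N$, $t_i=ih$ and $Y(t)=\int_0^te^{As}BU\,ds$. Time invariance gives

$$\mathcal R([t_i,t_{i+1}])=e^{At_i}\mathcal R([0,h])+Y(t_i). \tag{17}$$

Define the polytope

$$P=\operatorname{conv}\big(X_0\cup((I+hA)X_0+hBU)\big).$$

For $s\in[0,h]$, the set $\mathcal R(s)$ is within $O(h^2)$ of $(I+sA)X_0+sBU$. The latter set lies in $P$, because

$$(I+sA)x+sBu=(1-s/h)\,x+(s/h)\big((I+hA)x+hBu\big).$$

Consequently,

$$\mathcal R([0,h])\subseteq P+Ch^2\mathbb B,\qquad P\subseteq\operatorname{conv}\mathcal R([0,h])+Ch^2\mathbb B. \tag{18}$$

By (H1), the number of vertices of $P$ is bounded independently of $h$. By Lemma A.2, $P$ is the union of boundedly many zonotopes $V_j$ with $n$ generators each. By Lemma A.1, there are zonotopes $Y_i$ of size $O(N)$ within $O(h^2)$ of $Y(t_i)$, uniformly in $i$.

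For a sufficiently large constant $C'$, (17) and (18) show that the zonotopes

$$e^{At_i}V_j+Y_i+C'h^2\mathbb B,\qquad 0\le i<N,$$

cover $T$. They also show that each of these zonotopes lies in $\operatorname{conv}\mathcal R([t_i,t_{i+1}])+O(h^2)\mathbb B$. There are $O(N)$ of them, each of size $O(N)$. Taking $N$ of order $\varepsilon^{-1/2}$ completes the proof. ∎

In part 3, identity (17) confines the convex hull to the first time step, where it has boundedly many vertices. Theorem IV.1 shows that, for time-varying systems, no construction achieves the same economy.

## VI. Conclusion

First order convergence in the number of zonotopes, as obtained in [1], is the best that can be guaranteed for time-varying systems, even for convex tubes and analytic coefficients. Convex tubes of time-invariant systems with zonotopic uncertainties admit second order. Under the hypotheses of [1], the optimal memory exponent over all dimensions is $5/3$, and one more derivative of $B$ lowers it to $3/2$.

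Our memory bounds concern zonotopes stored separately. They do not apply to implicit storage with shared generators, or to constrained zonotopes. The constant in the time-invariant construction grows at least exponentially with the dimension, so we make no claim about its practical efficiency.

Three questions remain open: the least dimension in which Theorem IV.1 has an analogue, the exact memory exponent for $C^1$ coefficients in each fixed dimension, and whether the exponent $1/2$ in Theorem V.1 is attained by a time-invariant system whose tube is itself convex.

## Appendix

The first estimate below uses stratified random sampling, which was applied to zonoids in [11]. The second is a case of the second order estimates for set-valued integrals in [12], [13]. We include proofs of both.

**Lemma A.1 (Quadrature).** *Let $g\colon[a,b]\to\mathbb R^n$, $Y=\int_a^bg(s)[-1,1]\,ds$, and $k\ge2$. There is a zonotope $Z$ with $k$ generators such that $d_H(Y,Z)\le Ck^{-3/2}\sqrt{\log k}$ if $g\in C^1$, and one such that $d_H(Y,Z)\le Ck^{-2}$ if $g\in C^2$. The constant depends only on $n$ and on upper bounds for $b-a$ and the respective norm of $g$.*

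*Proof.* We may assume $a<b$. Split $[a,b]$ into closed intervals $I_1,\dots,I_k$ of length $h=(b-a)/k$. It suffices to compare support functions at Euclidean unit vectors $l$.

If $g\in C^1$, draw $s_j\in I_j$ independently and uniformly, and put $Z=\sum_j[-1,1]\,hg(s_j)$. Its support function $\sum_jh|l\cdot g(s_j)|$ has that of $Y$ as its mean. Each summand ranges in an interval of length $O(k^{-2})$. By Hoeffding's inequality, a deviation exceeding $Ck^{-3/2}\sqrt{\log k}$ has probability less than $(3k^2)^{-n}$ if $C$ is large enough. The sphere has a $k^{-2}$-net with at most $(3k^2)^n$ points, so some outcome satisfies the bound on the whole net. Both support functions have bounded Lipschitz constants, and the first estimate follows.

If $g\in C^2$, put $Z=\sum_j[-1,1]\int_{I_j}g$ and $f=l\cdot g$. The support functions differ by

$$\sum_j\Big(\int_{I_j}|f|-\Big|\int_{I_j}f\Big|\Big).$$

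The $j$th term vanishes unless $f$ has a zero in $I_j$, in which case it lies between $0$ and $h^2\max_{I_j}|f'|$.

List in order the intervals of even index that contain a zero. By Rolle's theorem, $f'$ vanishes in the convex hull $J$ of any two successive ones, so $|f'|\le|J|\max|f''|$ on the earlier of the two. The lengths $|J|$ add up to at most $2(b-a)$. Hence the maxima of $|f'|$ over the listed intervals add up to at most $2(b-a)\max|f''|+\max|f'|$. The same holds for odd indices, which proves the second estimate. ∎

**Lemma A.2 (Polytopes).** *The convex hull of $v$ points in $\mathbb R^n$ is a union of zonotopes with $n$ generators each, whose number is bounded in terms of $n$ and $v$.*

*Proof.* By Carathéodory's theorem, the hull is a union of at most $v^{n+1}$ affine images of the standard $n$-simplex. It suffices to treat that simplex.

Every point of the simplex has a barycentric coordinate $\lambda_i\ge1/(n+1)$. Use the other $n$ coordinates as a chart, and subdivide their non-negative orthant into cubes of side $\delta=1/(n(n+1))$. On a cube containing the given point, the sum of the coordinates is at most $1-\lambda_i+n\delta\le1$. That cube therefore lies in the simplex. The number of such cubes, over all $n+1$ charts, depends only on $n$. ∎

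## References

[1] M. Serry and G. Reissig, "Over-approximating reachable tubes of linear time-varying systems," *IEEE Trans. Automat. Control*, doi:10.1109/TAC.2021.3057504; arXiv:2102.04971.

[2] A. Girard, "Reachability of uncertain linear systems using zonotopes," in *Hybrid Systems: Computation and Control*, 2005.

[3] A. Girard, C. Le Guernic, and O. Maler, "Efficient computation of reachable sets of linear time-invariant systems with inputs," in *Hybrid Systems: Computation and Control*, 2006.

[4] M. Wetzlinger, N. Kochdumper, S. Bak, and M. Althoff, "Fully-automated verification of linear systems using inner- and outer-approximations of reachable sets," arXiv:2209.09321.

[5] M. Serry and J. Liu, "Under-approximate reachability analysis for a class of linear systems with inputs," arXiv:2112.13503.

[6] V. Raghuraman and J. P. Koeln, "Set operations and order reductions for constrained zonotopes," arXiv:2009.06039.

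[7] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[8] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[9] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285.

[10] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," arXiv:2101.12365.

[11] J. Bourgain and J. Lindenstrauss, "Distribution of points on spheres and approximation by zonotopes," *Israel J. Math.*, vol. 64, 1988.

[12] B. D. Doitchinov and V. M. Veliov, "Parametrizations of integrals of set-valued mappings and applications," *J. Math. Anal. Appl.*, vol. 179, 1993.

[13] R. Baier and F. Lempio, "Computing Aumann's integral," in *Modeling Techniques for Uncertain Systems*, Birkhäuser, 1994.
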